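\documentclass{article}
\usepackage[body={6in,9.5in},top=0.9in,left=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assp}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{\bf\large Projection-Free Stochastic Optimization without Smoothness:\\ Optimal Sample Size in Logarithmically Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize a convex function over a polytope in $\R^d$ with the two oracles of a stochastic Frank-Wolfe algorithm: linear programs over the polytope, and unbiased gradient estimates of variance at most $V_g$ at feasible points. Our algorithm reaches an $\eps$-optimal point in $\cO(d\log(1/\eps)+d^2\log^2 2d)$ expected iterations, with exponential tails, and the number of linear programs is also logarithmic in $1/\eps$. Beyond a constant number per iteration, it uses the minimax-optimal number of gradient samples, up to a universal constant. For $\mu$-strongly convex objectives this is $\cO(V_g/(\mu\eps))$. Neither smoothness nor a condition number of the polytope is needed. The proof is a Lyapunov argument for a relative entropy. We also show that the additive term of order $d^2$ cannot be lowered to $d^a$ for any $a<8/7$.
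\end{abstract}

\section{Introduction}

Frank-Wolfe algorithms \cite{FW} access the feasible region only by solving linear programs (LPs), and they evaluate gradients only at convex combinations of the vertices so found. Both features suit simulation optimization, where projection may be costly and the model may be undefined at infeasible points. Consider the problem
\begin{equation}\label{problem}
\min_{x\in\X} f(x)=\E[F(x,\xi)],
\end{equation}
where $\X\subset\R^d$ is a polytope of diameter $D>0$ and each simulation replication yields an unbiased gradient estimate. Let $f^*$ be the optimal value, and let $T_\eps$ be the number of iterations until an iterate satisfies $f(x)-f^*\le\eps$.

Boonsiriphatthanajaroen and Henderson \cite{BH} study \eqref{problem} for $\mu$-strongly convex $f$ with $L$-Lipschitz gradient. Their main theorem gives $\E T_\eps=\cO(\eps^{-2})$ for the standard Frank-Wolfe algorithm and $\E T_\eps=\cO(\eps^{-1})$ for the away-step variant, and shows that $T_\eps$ has a finite moment generating function near zero. Their away-step variant uses $\cO(\eps^{-3})$ replications under bounded variance and $\cO(\eps^{-2}\log\eps^{-1})$ under sub-Gaussian noise. The constants depend on $L/\mu$ and on the geometry of $\X$.

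We ask how few iterations suffice, with the same oracles, if the total number of replications is to be optimal. Known methods force a choice. Gradient methods attain the optimal sample size, but their iteration count grows with $\sqrt{L/\mu}$, and it is polynomial in $1/\eps$ when $f$ is not smooth. Cutting-plane methods need logarithmically many iterations however badly $f$ is conditioned, but they lose a factor of $d$ in sample size.

We give an algorithm with the advantages of both. Its iteration count has the leading term $d\log(1/\eps)$ of noiseless cutting-plane methods, and its sample size is optimal up to a universal constant, with no logarithmic factor. It assumes only bounded variance, needs no smoothness, and also covers objectives that are not strongly convex. The price is an additive term of order $d^2\log^2 2d$ that does not depend on $\eps$. We prove that some price superlinear in $d$ is unavoidable.

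Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:algs} states the algorithm. Section~\ref{sec:prep} collects deterministic lemmas. Section~\ref{sec:iter} bounds the numbers of iterations and LPs. Section~\ref{sec:sample} bounds the sample size and proves the lower bound.

\section{Related Work}\label{sec:related}

For smooth, strongly convex objectives the away-step algorithm converges linearly, at a rate set by $L/\mu$ and the pyramidal width \cite{LJ}. Goldfarb, Iyengar and Zhou \cite{GIZ} extend linear convergence to sampled gradients. Conditional gradient sliding \cite{LZ} attains the optimal sample size in $\cO(\sqrt{L/\mu}\log\eps^{-1})$ iterations, using $\cO(LD^2/\eps)$ LPs to approximate projections. On polytopes such subproblems can be solved with fewer LPs by away steps; see \cite{Garber}. Without smoothness, the method of Garber and Hazan \cite{GH} takes a number of iterations and LPs polynomial in $1/\eps$. For recent work on logarithmic complexity with linear oracles, see \cite{Log}.

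Cutting-plane methods with mini-batches \cite{GGE,MOSZ} take $\tilde\cO(d)$ iterations and $\tilde\cO(d+dV_gD^2/\eps^2)$ replications, where $V_g$ measures the variance and $\tilde\cO$ hides logarithms. Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} remove the factor $d$ from the second term, up to logarithms, when the noise is light-tailed and spread evenly over all directions. Tyurin et al.\ \cite{TPKO} replace the tail condition by a directional second-moment bound. These results leave open whether the factor $d$ can be removed under a variance bound alone. Theorem~\ref{thm:var} shows that it can, at an additive cost of $\tilde\cO(d^2)$. Theorem~\ref{thm:lower} shows that in our oracle model the additive cost cannot be $\tilde\cO(d)$.

Table~\ref{tab} compares the bounds. With $\Gamma$ a Lipschitz constant of $f$, we write
\[
n_\eps=\min\left\{\frac{V_gD^2}{\eps^2},\frac{2V_g}{\mu\eps}\right\},\qquad \ell=\log\left(2+\frac{\Gamma D}{\eps}\right).
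\]
Returning an $\eps$-optimal point requires order $n_\eps$ replications in the worst case \cite{NY,ABRW}. For Lipschitz convex functions and small $\eps$ it requires order $d\ell$ iterations, even with exact subgradients \cite{NY,BGP}.

\begin{table}[htb]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
{\bf Method}&{\bf Smooth?}&{\bf Iterations}&{\bf LPs}&{\bf Replications}\\
Away-step \cite{BH}&Yes&$\cO(\eps^{-1})$&$\cO(\eps^{-1})$&$\cO(\eps^{-3})$\\
Sliding \cite{LZ}&Yes&$\cO(\sqrt{L/\mu}\,\ell)$&$\cO(LD^2/\eps)$&$\cO(n_\eps)$\\
Cutting planes \cite{MOSZ}&No&$\tilde\cO(d)$&--&$\tilde\cO(dV_gD^2/\eps^2)$\\
Theorem~\ref{thm:var}&No&$\cO(d\ell+d^2\log^22d)$&$\cO(d^2\ell\log 2d+d^4\log^32d)$&$\cO(n_\eps)$\\
Theorem~\ref{thm:subg}&No&$\cO(d\ell+d\log^32d)$&$\cO(d^2\ell\log 2d+d^3\log^42d)$&$\cO(n_\eps)$
\end{tabular}
\caption{An iteration simulates at one point at most. The last column omits $\cO(1)$ replications per iteration. The last row assumes sub-Gaussian noise as in \cite{BH}. The first row hides problem-dependent constants, and the last two rows hide only universal ones.}\label{tab}
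\end{table}

Several of our ingredients are borrowed. The first phase is the center-of-gravity method (see \cite{NY,BV}) with randomly perturbed query points. The second phase uses exponential weights with a Gaussian prior, which generalizes gradient descent \cite{HEK}. Its soft cuts resemble probabilistic bisection \cite{WFH}, and exponential weights have been combined with a shrinking region in bandit optimization \cite{BLE}. Feasibility is maintained with the universal barrier of Nesterov and Nemirovskii \cite{NN}. The lower bound adapts a construction of Marsden, Sharan, Sidford and Valiant \cite{MSSV}, itself based on \cite{Nem}, with noise in the role that limited memory plays there. The main new step is to mix rare, accurate cuts with frequent, cheap, unbiased updates so that one Lyapunov function controls both.

Our results concern a new algorithm, not the two analyzed in \cite{BH}, and they count only replications and LPs. Moments of explicitly known log-concave densities need no oracle calls, and we take them to be exact. They can be approximated by random walks \cite{BV,LV}, but we do not analyze the arithmetic cost, and our constants are large. Sliding remains preferable when $L/\mu$ is small.

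\section{Algorithms}\label{sec:algs}

We make three assumptions. All follow from those of \cite{BH}, since a continuous gradient is bounded on $\X$.

\begin{assp}\label{a1}
Each $x\in\X$ has a subgradient $\nabla f(x)$ with $\|\nabla f(x)\|\le\Gamma$, so that $f(u)\ge f(x)+\nabla f(x)^T(u-x)$ for all $u\in\X$.
\end{assp}

\begin{assp}\label{a2}
For some minimizer $x^*$ and some $\mu\ge0$, the gap $h(x)=f(x)-f^*$ satisfies $h(x)\ge\frac\mu2\|x-x^*\|^2$ on $\X$. The value $\mu=0$ is allowed.
\end{assp}

\begin{assp}\label{a3}
At any $x\in\X$ we can draw i.i.d.\ replications $G_1(x),G_2(x),\dots$, independently of the past, with mean $\nabla f(x)$. The error $e=G_1(x)-\nabla f(x)$ satisfies $\E\|e\|^2\le V_g$ and $\E(w^Te)^2\le W_g\|w\|^2$ for all $w$, where $0<W_g\le V_g$.
\end{assp}

One may always take $W_g=V_g$. The algorithm is given $\eps,D,\Gamma,\mu,V_g$ and $W_g$. From now on, $\cO(\cdot)$ hides only universal constants.

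Let $\B$ be the closed unit ball, and let $\omega_E(w)=\max_{u,u'\in E}w^T(u-u')$ be the width of a set $E$ along $w$. Put $R(t)=\min\{D,\sqrt{2t/\mu}\}$, with $R\equiv D$ if $\mu=0$. Then
\[
\|x-x^*\|\le R(h(x)),\qquad R(at)\le\sqrt a\,R(t)\ \text{ for }a\ge1,\qquad n_\eps=V_gR(\eps)^2/\eps^2.
\]
We may assume that $\eps\le\Gamma R(\eps)$. Indeed, unless every feasible point is $\eps$-optimal, some $x\in\X$ has $h(x)=\eps$, and then $\eps\le\Gamma\|x-x^*\|\le\Gamma R(\eps)$. Fix the parameters
\begin{gather*}
p_*=10^{-8},\quad \eta=\frac{p_*^2\eps}{150},\quad \theta=\frac\eta\Gamma,\quad \zeta=\frac1{24d^2},\quad K_0=1+\left\lceil5d\log\frac{2D}\theta\right\rceil,\\
\tau=25K_0^2\eps,\quad \Delta=\frac{4\tau}\zeta,\quad H=5+d\log\frac{2\Delta}{\zeta\eta},\quad J=\left\lceil\log_2\frac\Delta\eps\right\rceil.
\end{gather*}
Note that $\theta\le R(\eps)/2\le D/2$. With $\lambda=\log(2d\ell)$, we have $K_0=\cO(d\ell)$, $J=\cO(\lambda)$ and $2d\le H=\cO(d\lambda)$.

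\subsection{Maintaining Feasibility}

We store a set $S$ of vertices and an \emph{anchor} $y$ in the interior of $P_S=\conv S+\theta\B$. Initially $S=\{x_0\}$ and $y=x_0$, where $x_0$ is a vertex found by one LP. Define
\[
\sigma_S(a)=\max_{u\in P_S}a^Tu,\qquad \Psi_S(y)=\log\int_{\R^d}\exp\big(a^Ty-\sigma_S(a)\big)\,da .
\]
Algorithm~\ref{track} tries to move the anchor most of the way to a given point $z$. Each \emph{iteration} makes one call to it. After the call, the \emph{iterate} $x$ is the point of $\conv S$ nearest to $y$. Thus $x$ is feasible and $\|x-y\|\le\theta$. All replications of the iteration are taken at $x$.

\begin{algorithm}[hbt!]
\caption{Track$(z,\beta)$}\label{track}
\begin{algorithmic}
\STATE Move $y$ from its current value $y_0$ along $y(t)=z+e^{-t}(y_0-z)$, for $0\le t\le\log(1/\beta)$, pausing for the following loop whenever its condition holds
\WHILE{$a=\nabla\Psi_S(y)$ satisfies $a^T(z-y)\ge7d$}
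\STATE Solve an LP for a vertex $v$ maximizing $a^Tv$ over $\X$
\STATE If $a^Tv+\theta\|a\|\le a^Tz$, return the \emph{separator} $a$. Otherwise add $v$ to $S$
\ENDWHILE
\STATE On reaching the \emph{destination} $z+\beta(y_0-z)$, report \emph{arrival}
\end{algorithmic}
\end{algorithm}

\subsection{Localization and Refinement}

Algorithm~\ref{loc} uses cheap gradient estimates to shrink a region $E$ until near-optimal points fill a fraction $e^{-H}$ of it.

\begin{algorithm}[hbt!]
\caption{Localize}\label{loc}
\begin{algorithmic}
\STATE $E=x_0+2D\B$
\FOR{at most $K_0$ iterations}
\STATE Let $m$ be the centroid of $E$, draw $U$ uniformly from $E$, and set $z=m+\zeta(U-m)$
\IF{Track$(z,\zeta)$ returns a separator}
\STATE Let $g$ be that separator
\ELSE
\STATE Let $g$ be the average of $\lceil n_\eps/K_0\rceil$ replications. If $\zeta\omega_E(g)<\tau$, leave the loop
\ENDIF
\STATE $E\leftarrow\{u\in E: g^T(u-m)\le3\zeta\omega_E(g)\}$
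\ENDFOR
\STATE Return $E$ and the current iterate
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{ref} keeps $E$ fixed and halves a bound on the gap. It maintains a log-concave density $\pi_k$ with mean $m_k$ and covariance $C_k$, and measures gradients by $\|g\|_k=(g^TC_kg)^{1/2}$. There are two updates:
\begin{align*}
\text{\emph{cut} by }g:&\qquad \pi_{k+1}(u)\propto\pi_k(u)\exp\big(-(g^T(u-m_k))^+/\|g\|_k\big),\\
\text{\emph{tilt} by }g:&\qquad \pi_{k+1}(u)\propto\pi_k(u)\exp\big(-\gamma g^T(u-m_k)\big).
\end{align*}
If neither is applied, $\pi_{k+1}=\pi_k$. A cut makes progress when the gradient is large in $\|\cdot\|_k$, but it needs an accurate estimate. A tilt makes progress when the gradient is small. Its exponent is linear in $g$, so sampling errors average out over iterations.

\begin{algorithm}[hbt!]
\caption{Refine$(\bar x,\delta,p,q)$}\label{ref}
\begin{algorithmic}
\STATE $r=4R(\delta)$, \ $\alpha=2H/r^2$, \ $\gamma=q/\delta$, \ $s=\delta\sqrt{p/q}$, \ $M=\lceil H/(pq)\rceil$
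\STATE $n_1=\lceil2V_g/(\alpha s^2)\rceil$, \ $n_2=n_1+\lceil W_gr^2/(ps)^2\rceil$
\STATE $\pi_0(u)\propto\exp(-\alpha\|u-\bar x\|^2/2)$ on $E\cap(\bar x+r\B)$. If this set has no interior, return $\bar x$
\FOR{$k=0,\dots,M-1$}
\IF{Track$(m_k,e^{-2H})$ returns a separator $a$}
\STATE Cut by $a$
\ELSIF{an independent coin with success probability $q$ succeeds}
\STATE Let $g$ be the average of $n_2$ replications. If $\|g\|_k\ge s$, cut by $g$
\ELSE
\STATE Let $g,g'$ be independent averages of $n_1$ replications each. If $\|g'\|_k\le3s$, tilt by $g$
\ENDIF
\ENDFOR
\STATE Return one of the $M$ iterates, chosen uniformly at random
\end{algorithmic}
\end{algorithm}

A \textbf{run} with parameter $q\in(0,1/2]$ initializes $S$ and $y$, and calls Localize to obtain $E$ and $\bar x$. Then, for $j=J-1,\dots,0$, it replaces $\bar x$ by Refine$(\bar x,\delta_j,p_j,q_j)$, where
\[
\delta_j=2^j\eps,\qquad p_j=\frac{p_*}{\min\{(j+1)^2,J\}},\qquad q_j=\min\{1/2,\,2^{j/2}q\}.
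\]
It returns the final $\bar x$. Since $(j+1)^4\le50\cdot2^j$,
\begin{equation}\label{sched}
3\eta\le p_j^2\delta_j\ \text{ for all }j,\qquad\text{and}\qquad \sum_{j<J}p_j\le3p_*.
\end{equation}

\section{Preparatory Results}\label{sec:prep}

\subsection{Results for Log-Concave Densities}

Let $U$ have a log-concave density $\pi$ on $\R^d$, with mean $m$ and covariance $C$. For $w\ne0$, put $Y_w=w^T(U-m)/\sqrt{w^TCw}$. In the next lemma, (a) and (b) are from \cite[Section 5]{LV}, (c) is the Brascamp-Lieb inequality \cite{BL}, and (d) is the Minkowski-Radon inequality \cite{BF}.

\begin{lemma}\label{known}
\begin{enumerate}
\item[(a)] Every closed halfspace containing $m$ has probability at least $1/e$.
\item[(b)] $\Prob(|Y_w|>t)\le e^{1-t}$ for all $t\ge0$.
\item[(c)] If $\alpha>0$ and $\pi(u)e^{\alpha\|u\|^2/2}$ is log-concave, then $C\preceq I/\alpha$.
\item[(d)] If $\pi$ is uniform on a convex body $E$, then $\max_{u\in E}w^T(u-m)\ge\omega_E(w)/(d+1)$.
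\end{enumerate}
\end{lemma}

\begin{lemma}\label{mgf}
Let $\Lambda(w)=\log\E e^{w^T(U-m)}$ and $c_0=1/2200$.
\begin{enumerate}
\item[(a)] If $w^TCw\le1/4$, then $\Lambda(w)\le6w^TCw$.
\item[(b)] Under the hypothesis of Lemma~\ref{known}(c), $\Lambda(w)\le\|w\|^2/(2\alpha)$ for all $w$.
\item[(c)] $\log\E\exp(-Y_w^+)\le-c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Y_w$. Integrating the tail bound gives $\E|Y|^j\le e\,j!$. For $|a|\le1/2$ we therefore have $\E e^{aY}\le1+e\sum_{j\ge2}|a|^j\le1+6a^2$, which proves (a).

The Hessian of $\Lambda$ at $w$ is the covariance of the density proportional to $\pi(u)e^{w^Tu}$, so it is at most $I/\alpha$. As $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, (b) follows.

Finally, $1=(\E Y^2)^2\le\E|Y|\,\E|Y|^3$, so $\E Y^+=\E|Y|/2\ge1/(12e)\ge1/33$. Hence
\[
\E e^{-Y^+}\le\E e^{-Y^+/33}\le1-\frac{1}{33^2}+\frac1{2\cdot33^2}\le1-c_0.\qedhere
\]
\end{proof}

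\subsection{Results for the Feasibility Routine}

\begin{lemma}\label{lem:track}
Each call to Track terminates, and $y$ stays in the interior of $P_S$. A separator $a$ is nonzero and satisfies $a^T(u-z)\le0$ for all $u\in\X+\theta\B$. After initialization, calls with parameters $\beta_1,\beta_2,\dots$ together solve at most
\[
10d\log(2D/\theta)+\sum_k\big(1+70d\log(1/\beta_k)\big)\quad\text{LPs.}
\]
\end{lemma}

\begin{proof}
The claims about separators follow from the two tests in Algorithm~\ref{track}.

Up to an additive constant, $\Psi_S(y)$ is the log-volume of the polar of $P_S-y$. It is smooth in the interior of $P_S$ and tends to infinity at the boundary. While $y$ moves,
\[
\frac{d}{dt}\Psi_S(y(t))=\nabla\Psi_S(y)^T(z-y)<7d.
\]
So $y$ stays in the interior, and motion during call $k$ raises $\Psi$ by at most $7d\log(1/\beta_k)$.

We claim that adding a vertex $v$ lowers $\Psi$ by at least $1/10$. Let $A$ have the log-concave density proportional to $\exp(A^Ty-\sigma_S(A))$, so that $\E A=\nabla\Psi_S(y)=a$. The function $Z(A)=\sigma_S(A)-A^Ty$ is nonnegative and positively homogeneous. Thus $\int e^{-tZ}=t^{-d}\int e^{-Z}$, and differentiating at $t=1$ gives $\E Z=d$.

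Put $u=v+\theta a/\|a\|$. Since $v$ is added, $a^T(u-y)>a^T(z-y)\ge7d$. By Lemma~\ref{known}(a) and Markov's inequality, the event $\{A^T(u-y)\ge7d,\ Z\le6d\}$ has probability at least $1/e-1/6\ge1/5$. On this event, $\sigma_{S\cup\{v\}}(A)\ge A^Tu\ge\sigma_S(A)+1$. So the integral defining $\Psi$ is multiplied by at most $1-(1-1/e)/5\le e^{-1/10}$, as claimed.

Initially $Z(A)=\theta\|A\|$, and always $Z(A)\le2D\|A\|$. Hence $\Psi$ never falls more than $d\log(2D/\theta)$ below its initial value. This bounds the number of added vertices. Each call solves at most one LP that adds no vertex.
\end{proof}

\subsection{Results for the Set of Near-Optimal Points}

Define the convex body
\[
Q=\{x\in\X:h(x)\le\eta\}+\theta\B,
\]
and let $Q'$ be $Q$ shrunk by a factor of two about its centroid. Then $Q'\subseteq Q\subseteq\X+\theta\B$ and $x^*+\theta\B\subseteq Q\subseteq x^*+2R(\eps)\B$.

\begin{lemma}\label{target}
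Let $y$ be the anchor and $x$ the iterate after a call to Track.
\begin{enumerate}
\item[(a)] $\nabla f(x)^T(y-u)\ge h(x)-3\eta$ for all $u\in Q$.
\item[(b)] The set $Q_\Delta=\{u\in\X:h(u)\le\Delta\}+\theta\B$ has volume at most $(\Delta/\eta)^d\vol Q$.
\item[(c)] Let $E\supseteq Q$ be a convex body with $\vol E\le e^H\vol Q$. Suppose the call was Track$(m,e^{-2H})$, that $m$ and the previous anchor lie in $E$, and that the call arrived. Then $\nabla f(x)^T(m-u)\ge h(x)-3\eta$ for all $u\in Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $u'\in\X$ with $h(u')\le\eta$ and $\|u-u'\|\le\theta$. Then $\nabla f(x)^T(x-u')\ge h(x)-\eta$. Replacing $x-u'$ by $y-u$ costs at most $2\Gamma\theta=2\eta$.

For (b), convexity of $h$ gives $x^*+(\eta/\Delta)(Q_\Delta-x^*)\subseteq Q$.

For (c), fix a unit vector $w$, and let $A$ be the largest $(d-1)$-dimensional volume of a section of $E$ orthogonal to $w$. Then $\vol Q\le A\,\omega_Q(w)$. The two cones over the largest section show that $\vol E\ge A\,\omega_E(w)/d$. Hence $\omega_E(w)\le de^H\omega_Q(w)$, and by scaling this holds for all $w$.

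Now take $w=\nabla f(x)$. Since $y-m\in e^{-2H}(E-E)$ and $e^H\ge2d(d+1)$,
\[
w^T(y-m)\le e^{-2H}\omega_E(w)\le\frac{\omega_Q(w)}{2(d+1)}.
\]
By Lemma~\ref{known}(d), every $u\in Q'$ satisfies
\[
w^Tu\le\max_{u'\in Q}w^Tu'-\frac{\omega_Q(w)}{2(d+1)}.
\]
Together these give $w^T(m-u)\ge\min_{u'\in Q}w^T(y-u')$, and (a) applies.
\end{proof}

\section{Iteration Complexity}\label{sec:iter}

We begin with the first phase. Its random perturbation makes an early stop unlikely while $E$ is still much larger than $Q$.

\begin{lemma}\label{lem:loc}
Throughout a run, $E$ is a convex body containing the anchor. With probability at least $7/8$, the output $(E,\bar x)$ of Localize satisfies $h(\bar x)\le\Delta$ and
\begin{equation}\label{goodE}
Q\subseteq E,\qquad \vol E\le e^H\vol Q.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Part I: Deterministic properties.} Track is called only with points of $E$, so it keeps the anchor in $E$. Consider an update of $E$ and write $\omega=\omega_E(g)$, which is positive. If $g$ is a separator, then
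\[
g^T(u-m)\le g^T(z-m)\le\zeta\omega\qquad\text{for all }u\in\X+\theta\B,
\]
so the update removes neither $y$ nor any point of $Q$. After an arrival, $y-m=(1-\zeta)(z-m)+\zeta(y_0-m)$, so
\begin{equation}\label{near}
g^T(y-m)\le2\zeta\omega,
\end{equation}
and again $y$ is kept. A neighborhood of $m$ is also kept, so $E$ remains a convex body.

The set $E^-=\{u\in E:g^T(u-m)\le0\}$ has volume at most $(1-1/e)\vol E$. By Lemma~\ref{known}(d), the updated set lies in the dilation of $E^-$, about a minimizer of $g^Tu$ over $E$, by the factor $1+3\zeta(d+1)\le1+1/(4d)$. So each update multiplies $\vol E$ by at most $e^{1/4}(1-1/e)\le e^{-1/5}$.

\textit{Part II: Sampling error.} Each gradient estimate has mean squared error at most $K_0\eps^2/R(\eps)^2$. By Chebyshev's inequality and a union bound, with probability at least $15/16$ all the errors have norm at most $4K_0\eps/R(\eps)$. Work on this event.

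For $u\in Q$ we have $\|y-u\|\le\theta+R(h(x))+2R(\eps)\le R(\eps)\big(4+\sqrt{h(x)/\eps}\big)$. By Lemma~\ref{target}(a), each gradient estimate satisfies
\begin{equation}\label{cutok}
g^T(y-u)\ge h(x)-3\eta-16K_0\eps-4K_0\sqrt{\eps h(x)}\ge\frac{h(x)}2-\tau\qquad(u\in Q).
\end{equation}
Such an estimate is used for an update only if $\tau\le\zeta\omega$. In that case \eqref{near} and \eqref{cutok} give $g^T(u-m)\le3\zeta\omega$ on $Q$. Hence $Q\subseteq E$ throughout.

As $Q$ contains a ball of radius $\theta$, there are at most $5d\log(2D/\theta)<K_0$ updates. So the loop ends at an arrival with $\omega<\tau/\zeta$. Taking $u=x^*$ in \eqref{cutok} then gives $h(x)\le2\tau+2\tau/\zeta\le\Delta$. In particular, the last destination lies in $Q_\Delta$.

\textit{Part III: Volume.} Let $E_k$ be the set at the start of iteration $k$, and put
\[
\rho_k=\left(\frac{2\Delta}{\zeta\eta}\right)^d\frac{\vol Q}{\vol E_k}.
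\]
Given the past, the destination in iteration $k$ is uniform on a translate of $\zeta(1-\zeta)E_k$. By Lemma~\ref{target}(b), it lies in $Q_\Delta$ with conditional probability at most $\rho_k$. By Part I, $\rho_{k+1}\ge e^{1/5}\rho_k$. So the probability that some iteration with $\rho_k\le e^{-5}$ has its destination in $Q_\Delta$ is at most
\[
\E\sum_k\rho_kI(\rho_k\le e^{-5})\le\frac{e^{-5}}{1-e^{-1/5}}\le\frac1{16}.
\]
Outside the two exceptional events the last iteration has $\rho_k>e^{-5}$, which is the volume bound in \eqref{goodE}.
\end{proof}

For the second phase, let $\nu$ be the uniform density on $Q'$. Our Lyapunov function is the relative entropy
\[
\Phi_k=\int\nu\log(\nu/\pi_k)\ge0 .
\]
Let $x_k$ be the iterate in iteration $k$ of Refine, and let $\mathcal F_k$ contain the history up to and including that iteration's call to Track.

\begin{thm}\label{drift}
Suppose Refine is called with $E$ satisfying \eqref{goodE}, and with $h(\bar x)\le2\delta$, $\delta\ge\eps$, $p\le p_*$, $q\le1/2$ and $3\eta\le p^2\delta$. Then $\Phi_0\le3H$ and
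\begin{equation}\label{eq:drift}
\E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le113pq-\frac{c_0q}2\,I(h(x_k)>\delta).
\end{equation}
The returned point has gap at most $\delta$ with probability at least $1-10^6p$.
\end{thm}

\begin{proof}
Since $R(2\delta)+2R(\eps)\le r$, we have $Q\subseteq\bar x+r\B$. Thus $\pi_0\ge e^{-H}/\vol E$ on $Q'$, and $\Phi_0\le2H+d\log2\le3H$.

Every update has the form $\pi_{k+1}\propto\pi_ke^{-\phi}$ with $\phi$ finite and convex. So every $\pi_k$ satisfies the hypothesis of Lemma~\ref{known}(c), and
\begin{equation}\label{incr}
\Phi_{k+1}-\Phi_k=\int\phi\,\nu+\log\int e^{-\phi}\pi_k .
\end{equation}
For a cut by a separator, $\phi$ vanishes on $Q'$. The increment is then at most $-c_0$ by Lemma~\ref{mgf}(c), and \eqref{eq:drift} holds.

Assume now that Track arrives, and condition on $\mathcal F_k$. The error $e$ of an average of at least $n_1$ replications satisfies
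\begin{equation}\label{noise}
\E\|e\|_k^2\le\E\|e\|^2/\alpha\le s^2/2.
\end{equation}

\textit{Case I: The coin succeeds.} Let $P_1$ be the probability that $\|g\|_k\ge s$, and let $e=g-\nabla f(x_k)$. For $u\in Q'$, Lemma~\ref{target}(c) and $\|u-m_k\|\le2r$ give
\[
\E(g^T(u-m_k))^+\le3\eta+\E|e^T(u-m_k)|\le3\eta+2r\sqrt{W_g/n_2}\le3ps,
\]
where we used $3\eta\le p^2\delta\le ps$. A cut is made only when $\|g\|_k\ge s$. So by \eqref{incr} and Lemma~\ref{mgf}(c), the expected increment is at most $3p-c_0P_1$.

\textit{Case II: The coin fails.} Let $P_2$ be the probability that $\|g'\|_k\le3s$. This event is independent of $g$. By Lemma~\ref{target}(c), the first term of \eqref{incr} has expectation at most
\[
\gamma P_2(3\eta-h(x_k))\le pq-\gamma P_2h(x_k).
\]
When a tilt occurs, the second term is $\Lambda(-\gamma g)$, with $\Lambda$ defined from $\pi_k$. In that event $\|2\gamma g'\|_k^2\le36\gamma^2s^2=36pq\le1/4$. Convexity of $\Lambda$ and Lemma~\ref{mgf}(a),(b) give
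\[
\Lambda(-\gamma g)\le\tfrac12\Lambda(-2\gamma g')+\tfrac12\Lambda\big(2\gamma(g'-g)\big)\le108pq+\frac{\gamma^2\|g-g'\|^2}\alpha .
\]
By \eqref{noise}, the last term has expectation at most $\gamma^2s^2=pq$. So the expected increment is at most $110pq-\gamma P_2h(x_k)$.

Weighting the cases by $q$ and $1-q\ge1/2$, we obtain
\[
\E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le113pq-c_0qP_1-\frac{q\,h(x_k)}{2\delta}P_2 .
\]
By \eqref{noise} and Chebyshev's inequality, $P_1\ge1/2$ if $\|\nabla f(x_k)\|_k\ge2s$, and $P_2\ge1/2$ otherwise. This proves \eqref{eq:drift}.

Finally, sum \eqref{eq:drift} over $k<M$. Since $\Phi_M\ge0$ and $\Phi_0\le3H\le3pqM$,
\[
\frac1M\sum_{k<M}\Prob(h(x_k)>\delta)\le\frac{232p}{c_0}\le10^6p.\qedhere
\]
\end{proof}

We can now state the counterpart of the main theorem of \cite{BH}.

\begin{thm}\label{thm:iter}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $q\in(0,1/2]$. A run returns an $\eps$-optimal point with probability at least $3/4$. It always ends within
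\[
K=\cO\left(d\ell+d\lambda^3+\frac{d\lambda}q\right)\ \text{iterations}\quad\text{and}\quad\cO\left(d^2\ell\log2d+d^3\lambda^4+\frac{d^3\lambda^2}q\right)\ \text{LPs}.
\]
If independent runs are performed in succession, then $\Prob(T_\eps>iK)\le4^{-i}$ for $i=1,2,\dots$. In particular, $\E T_\eps\le4K/3$ and $\E e^{T_\eps/K}\le7$.
\end{thm}

\begin{proof}
Suppose the conclusion of Lemma~\ref{lem:loc} holds. Since $\Delta\le2\delta_{J-1}$, \eqref{sched} shows that Theorem~\ref{drift} applies to each call to Refine for as long as the earlier calls have succeeded. The run therefore fails with probability at most $1/8+3\cdot10^6p_*\le1/4$.

Localize takes at most $K_0=\cO(d\ell)$ iterations. The calls to Refine take at most
\[
\sum_{j<J}\left\lceil\frac H{p_jq_j}\right\rceil\le J+\frac H{p_*}\sum_{j<J}\left(2J+\frac{(j+1)^22^{-j/2}}q\right)=\cO\left(HJ^2+\frac Hq\right).
\]
Lemma~\ref{lem:track} charges $\cO(d\ell)$ LPs once, $\cO(d\log2d)$ to each iteration of Localize, and $\cO(dH)$ to each iteration of Refine. This gives the LP bound.

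The returned point is an iterate of the run. Hence $T_\eps/K$ is stochastically dominated by a geometric random variable on $\{1,2,\dots\}$ with success probability $3/4$, and the remaining claims follow.
\end{proof}

\section{Sample Size Complexity}\label{sec:sample}

The parameter $q$ trades iterations against replications. We first bound the sample size for general $q$, and then choose $q$ for each noise model of \cite{BH}.

\begin{lemma}\label{lem:samples}
The expected number of replications in a run is at most
\[
N=\cO\big(K+n_\eps(1+qHW_g/V_g)\big).
\]
If a run is abandoned when it would exceed $12N$ replications, it still returns an $\eps$-optimal point with probability at least $2/3$.
\end{lemma}

\begin{proof}
Localize uses at most $K_0+n_\eps$ replications. For a call Refine$(\bar x,\delta,p,q)$, the relations $M\le2H/(pq)$ and $s^2=\delta^2p/q$ bound the expected number by
\[
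M(2n_1+qn_2)\le M\left(4+\frac{3V_gr^2}{Hs^2}+\frac{qW_gr^2}{p^2s^2}\right)\le4M+\frac{r^2}{\delta^2}\left(\frac{6V_g}{p^2}+\frac{2qHW_g}{p^4}\right).
\]
In call $j$ we have $r^2/\delta_j^2\le16\cdot2^{-j}R(\eps)^2/\eps^2$, $q_j\le2^{j/2}q$ and $1/p_j\le(j+1)^2/p_*$. Since $\sum_j2^{-j/2}(j+1)^8$ converges, summing over $j$ proves the first claim. By Markov's inequality, a run is abandoned with probability at most $1/12$.
\end{proof}

With this cap, successive runs need more than $12iN$ replications to reach an $\eps$-optimal iterate with probability at most $3^{-i}$. So the sample size also has exponential tails.

\subsection{The Bounded Variance Case}

\begin{thm}\label{thm:var}
Let Assumptions~\ref{a1}--\ref{a3} hold with $W_g=V_g$. For $q=1/H$, Theorem~\ref{thm:iter} and Lemma~\ref{lem:samples} hold with
\[
K=\cO(d\ell+d^2\log^22d),\qquad N=\cO(n_\eps+K),
\]
and a run solves $\cO(d^2\ell\log2d+d^4\log^32d)$ LPs. For $q=1/(2+\sqrt{n_\eps})$, one has instead
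\[
N=\cO\big(n_\eps+d\lambda\sqrt{n_\eps}+d\ell+d\lambda^3\big).
\]
\end{thm}

\begin{proof}
Substitute each value of $q$. For $q=1/H$ this gives $K=\cO(d\ell+d\lambda^3+d^2\lambda^2)$ and $\cO(d^2\ell\log2d+d^3\lambda^4+d^4\lambda^3)$ LPs. If $\ell\le(2d)^4$, then $\lambda=\cO(\log2d)$. Otherwise $d\le\ell^{1/4}$, so $d^2\lambda^4=\cO(\ell)$ and the terms containing $\lambda$ are absorbed by those containing $\ell$.
\end{proof}

\subsection{The Sub-Gaussian Case}

The second noise model of \cite{BH} requires the error $e$ of one replication to satisfy
\begin{equation}\label{subg}
\E\exp(w^Te)\le\exp\big(\rho^2\|w\|^2/(2d)\big)\qquad\text{for all }w\in\R^d.
\end{equation}
Cuts are then cheap enough to be attempted much more often.

\begin{thm}\label{thm:subg}
Suppose that \eqref{subg} also holds, and take $V_g=\rho^2$, $W_g=\rho^2/d$ and $q=d/H$. Then Theorem~\ref{thm:iter} and Lemma~\ref{lem:samples} hold with
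\[
K=\cO(d\ell+d\log^32d),\qquad N=\cO(n_\eps+K),
\]
and a run solves $\cO(d^2\ell\log2d+d^3\log^42d)$ LPs.
\end{thm}

\begin{proof}
Expanding \eqref{subg} at $w=0$ shows that $e$ has covariance at most $\rho^2I/d$, so these values of $V_g$ and $W_g$ are valid. Now $qHW_g/V_g=1$ and $1/q=\cO(\lambda)$. Simplify the bounds as in the previous proof.
\end{proof}

\subsection{A Lower Bound}

The additive term is nearly linear in $d$ in Theorem~\ref{thm:subg}, but not in Theorem~\ref{thm:var}. We show that a polynomial gap between the two noise models is inherent. An algorithm may now be any randomized procedure that knows $\X$ and the parameters. In each iteration it picks a feasible point and takes any number of replications there.

\begin{thm}\label{thm:lower}
Let $d$ be sufficiently large, and let $k$ and $N$ be integers with $\log d\le k\le d^{1/5}$ and $N\ge d$. There are a polytope and parameters with $\mu>0$, $W_g=V_g$, $\ell=\cO(\log d)$ and $n_\eps=\cO(k^7N/d)$ for which the following holds. Every algorithm that uses at most $N$ replications and at most $kd/(20\log d)$ iterations returns an $\eps$-optimal point with probability at most $1/4$ on some instance satisfying Assumptions~\ref{a1}--\ref{a3}.

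Consequently, for each fixed $a<8/7$, no algorithm succeeds with probability $2/3$ on all instances using $(n_\eps+d^a)(\ell+\log d)^{\cO(1)}$ replications.
\end{thm}

\begin{proof}
The notation introduced in this proof is local to it.

\textit{Part I: A random instance.} Take any polytope with $2\B\subseteq\X\subseteq3\B$, and set
\[
\eps=\frac1{8\sqrt k},\quad \mu=\frac\eps2,\quad \delta=\frac\eps k,\quad r=\frac{3600k}{\delta^2}=230400k^4,\quad m=d-r,\quad b=\left\lceil\frac{2N}m\right\rceil.
\]
For large $d$ we have $r\le d/2\le m$. Write $x=(x',x'')\in\R^r\times\R^m$. Draw independent vectors $v_1,\dots,v_k\sim\mathcal N(0,I_r/r)$ and $a_1,\dots,a_m\sim\mathcal N(0,I_r)$, and define the affine \emph{pieces}
\[
\phi_j(x)=v_j^Tx'-j\delta,\qquad \psi_i^\pm(x)=\pm240k\,(a_i^Tx'-d\,x_i'')-k^{-1/2}.
\]
Let $F_j$ be the maximum of $\phi_1,\dots,\phi_j$ and all the $\psi_i^\pm$, and let $f(x)=F_k(x)+\mu\|x\|^2/2$.

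A replication returns $\mu x$ plus the gradient of the first active piece of $F_k$, in some fixed order. If that piece is $\psi_i^\pm$, then $a_i$ is replaced in the gradient by the next unused entry of the list
\[
a_i+\sqrt b\,Z_{i1},\quad a_i+\sqrt b\,Z_{i2},\quad\dots,
\]
where the $Z_{it}$ are independent $\mathcal N(0,I_r)$ vectors. This oracle is unbiased with $V_g=(240k)^2br$, so $n_\eps\le36V_g/\eps^2=\cO(k^7N/d)$.

Call the instance \emph{regular} if $|v_i^Tv_j-I(i=j)|\le1/(2k)$ for all $i,j\le k$ and $\|a_i\|^2\le d$ for all $i\le m$. By Chebyshev's inequality, the first condition fails with probability at most $8k^4/r$. The bound $\Prob(\chi^2_n>t)\le2^{n/2}e^{-t/4}$ shows that the second fails with probability $o(1)$. So the instance is regular with probability at least $1/2$.

A regular instance satisfies the assumptions with $\Gamma=400kd$, so $\ell=\cO(\log d)$. Moreover, the point with $x'=-k^{-1/2}\sum_jv_j$ and $x_i''=a_i^Tx'/d$ has $\|x\|^2\le3$ and $F_k(x)\le-4\eps$. Hence $f^*<-3\eps$.

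\textit{Part II: Success requires many well-separated points.} Treat the returned point as one more iteration, and pad so that there are exactly $K=1+\lfloor kd/(20\log d)\rfloor$ iterations. Run the algorithm against a modified oracle with a counter $j$, initially $1$. When a point $x$ is picked, the oracle checks whether $j<k$ and
\[
F_j(x)\le-(j+1/2)\delta.
\]
If so, it calls $x$ the $j$th \emph{key point} $x_{(j)}$ and increases $j$ by one. It then answers using $F_j$ in place of $F_k$.

Consider an iteration that starts with counter $j$. Let $W$ be the span of $x'_{(1)},\dots,x'_{(j-1)}$ and the current $x'$, so $\dim W\le k$. For $i>j$, the vector $v_i$ has not yet been consulted. Its projection onto $W$ therefore has norm above $\delta/12$ with conditional probability at most
\[
\Prob(\chi_k^2>25k)\le e^{-5k}\le d^{-5}.
\]
There are at most $Kk\le d^3$ such events. Assume that none occurs, and that the instance is regular.

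Then $|v_i^Tx'|\le\delta/4$ for all $i>j$. If $j<k$ and $x$ is not a key point, every omitted piece is below $-(j+1/2)\delta<F_j(x)$. If $x$ is a key point, every omitted piece is strictly below $\phi_{j+1}(x)$. So the modified and true oracles give the same answers.

While $j<k$, every point picked has $f(x)\ge\phi_k(x)\ge-2\eps$ and is not $\eps$-optimal. Success therefore requires $k-1$ key points. Each of them satisfies
\begin{align}
&\operatorname{dist}\big(x'_{(j)},\operatorname{span}\{x'_{(1)},\dots,x'_{(j-1)}\}\big)\ge\delta/8,\label{spread}\\
&|a_i^Tx'_{(j)}-d\,x''_{(j),i}|\le\delta/30\qquad\text{for all }i\le m.\label{tube}
\end{align}
To see \eqref{spread}, note that $v_j^Tx'_{(j)}\le-\delta/2$. The component of $x'_{(j)}$ in the span contributes at most $\delta/4$ in absolute value to this product, and $\|v_j\|\le2$. Inequality \eqref{tube} restates $\psi_i^\pm(x_{(j)})\le0$.

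\textit{Part III: Such points are unlikely.} We now drop the assumptions made in Part II and bound the probability that the modified run has $k-1$ key points satisfying \eqref{spread} and \eqref{tube}. Its \emph{record} lists, for each iteration, the piece used and whether the point was a key point. There are at most $(6d)^K$ records. Since $N/b\le m/2$, at least $m/2$ of the lists are used at most $b$ times.

Fix a record and a set $\mathcal I\subseteq\{1,\dots,m\}$ with $|\mathcal I|\ge m/2$. Condition on the algorithm's internal randomness, the vectors $v_j$, the entire lists with $i\notin\mathcal I$, and the first $b$ entries of each list with $i\in\mathcal I$. The vectors $a_i$, $i\in\mathcal I$, are then independent Gaussians with covariance $I_r/2$.

Simulate the algorithm with the answers dictated by the record, aborting if it needs more than $b$ entries of a list in $\mathcal I$. The simulated points are fixed by the conditioning. They equal the actual points whenever the actual run has this record and uses each list in $\mathcal I$ at most $b$ times.

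Suppose the simulated key points satisfy \eqref{spread}, and let $i\in\mathcal I$. Given $a_i^Tx'_{(1)},\dots,a_i^Tx'_{(j-1)}$, the variable $a_i^Tx'_{(j)}$ is Gaussian with variance at least $\delta^2/128$. Its density is at most $5/\delta$, so it satisfies \eqref{tube} with probability at most $1/3$. A union bound over records and sets $\mathcal I$ bounds the probability in question by
\[
(6d)^K\,2^m\,3^{-(k-1)m/2}\le\exp\left(2\log d+\frac{kd}{10}+d-\frac{(k-1)d}4\right)=o(1).
\]
Thus the probability that the instance is regular and the algorithm succeeds is $o(1)$. Since regular instances have probability at least $1/2$, the first claim follows.

For the last claim, choose $c$ with $\max\{0,a-1\}<c<1/7$, and take $k=\lceil d^c\rceil$ and $N=\lfloor kd/(20\log d)\rfloor$. Both $d^a$ and $n_\eps=\cO(Nd^{7c-1})$ are smaller than $N$ by a power of $d$. An algorithm with the stated budget thus takes at most $N$ replications, at no more than $N$ points, and the first claim applies.
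\end{proof}

Under bounded variance, the best exponent of $d$ in the additive term therefore lies between $8/7$ and $2$. We have not determined it.

\end{document}
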